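\documentclass[a4paper, reqno, 11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\uh}{\hat{u}}
\newcommand{\mh}{\hat{\mu}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pn}{\mathcal{P}_2(\R^d)}
\newcommand{\Pac}{\mathcal{P}_c^{\mathrm{ac}}(\R^d)}
\newcommand{\Pp}{(\mathcal{P})}
\newcommand{\ppe}{(\mathcal{P}_\e)}
\newcommand{\ppd}{(\mathcal{P}_\delta)}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\schema}[2]{\par\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}\smallskip
\centerline{\textsc{#1}}\smallskip #2\smallskip
\end{minipage}}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
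\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Vanishing viscosity for LQ mean-field control by averaging]{Vanishing viscosity for linear-quadratic mean-field control: a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the vanishing viscosity theorem of Ciampa and Rossi for linear-quadratic mean-field control. The assumptions are theirs: finite horizon, Lipschitz feedbacks, positive definite control weight, non-negative state weights, and an absolutely continuous initial measure with compact support. A least-squares inequality shows that a control which is optimal for one positive viscosity is optimal for all viscosities, zero included. The proof needs no Riccati equation, no optimality condition, no stochastic calculus and no compactness argument.
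\end{abstract}

\maketitle

\section{Introduction}

Linear-quadratic (LQ) control problems react to additive noise in a very simple way: the optimal cost changes, but the optimal feedback does not. This is a form of the certainty equivalence principle, which goes back to \cite{Si,Th}. It is usually established by computing the feedback and observing that the noise is absent from the formula. In this article we obtain it for mean-field control without computing the feedback.

In a {\bf mean-field control problem}, a planner acts on a population described by a probability measure $\mu_t$; see \cite{BFY} for an introduction. The population evolves according to
\begin{equation}\label{e:dyn}
\partial_t \mu_t+\dive(b(t,x,\mu_t,u)\mu_t)=\e \Delta \mu_t,\qquad \mu_t|_{t=0}=\mu_0,
\end{equation}
and the planner chooses the feedback $u=u(t,x)$ so as to minimize
\begin{equation}\label{e:J}
J(\mu,u)= \int_0^T\!\!\int_{\R^d} f(t,x,\mu_t,u)\de\mu_t \de t+\int_{\R^d}g(x,\mu_T)\de\mu_T.
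\end{equation}
The agents are deterministic when $\e=0$, and are subject to independent noises when the {\bf viscosity} $\e$ is positive. Ciampa and Rossi \cite[Theorem 1]{CR} proved that, under the LQ assumptions recalled in Section \ref{s-problem}, optimal controls, trajectories and costs converge as $\e\to0$ to those of a solution of the deterministic problem. Their argument uses the stochastic maximum principle, derivatives with respect to measures, a forward-backward system, two Riccati equations and a compactness lemma. Their later work \cite{CR2} treats nonlinear data and a compact set of control values, with convergence along subsequences.

The simplest earlier route that we know is completion of squares. For stochastic mean-field LQ problems it is carried out by Yong \cite{Y}; see also \cite{PW,BP}, and \cite{HFG} for a recent decomposition method. One introduces two Riccati equations, shows that their solutions do not blow up, and verifies the resulting feedback by It\^o's formula. To reach the theorem of \cite{CR}, one must then transfer the result to \eqref{e:dyn} and study the closed-loop equation. The covariance formulation of LQ control \cite{G,Ba} replaces stochastic calculus with moment equations, but the Riccati equation returns there through duality.

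These approaches solve the control problem for each viscosity. We instead compare different viscosities directly, by means of two facts:
\begin{itemize}
\item the cost of a fixed affine feedback is an affine function of $\e$;
\item two controls, used at two viscosities, can be averaged by least squares into an affine feedback whose cost at the average viscosity is at most the average cost.
\end{itemize}
By the second fact, the optimal value is midpoint convex in $\e$, and an optimal control for a given $\delta>0$ can be taken affine. By the first, the cost of this control is a line that lies above the optimal value and touches it at the interior point $\delta$. The two functions must then coincide. Apart from the heat equation, the argument only requires solving linear ODEs. It gives the full theorem, with rates. It does not give a formula for the optimal feedback, which the theorem does not ask for.

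The ingredients are known. The splitting into barycenter and fluctuation is used in \cite{Y,HFG}, and the linear form of the covariance equation in \cite{G,CGP,Ba}. The replacement of a control by an affine one with the same state moments appears in \cite{VP,BB}. The idea that optimality for one positive source term forces optimality for the others is that of Samuelson's nonsubstitution theorem \cite{Sa,FR}. Our contribution is to combine them, with the viscosity as the source term; we are not aware of an earlier proof along these lines.

The article is organized as follows. Section \ref{s-problem} contains the problems and the theorem. In Section \ref{s-equations} we derive two basic properties of \eqref{e:dyn}. Section \ref{s-viscous} is devoted to the averaging lemma, from which we deduce the theorem in Section \ref{s-proof}. Final comments are in Section \ref{s-conclusions}. No result of the cited works is used in the proofs.

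\subsection{Notation}
A prime denotes transposition. We set $|v|_R^2:=v'Rv$ and use the Frobenius norm for matrices. The space $\Pn$ of probability measures with finite second moment carries the Wasserstein distance: $W_2^2(\mu,\nu)$ is the infimum of $\mathbb{E}|X-Y|^2$ over random variables $X,Y$ with laws $\mu,\nu$. Its absolutely continuous, compactly supported elements form the set $\Pac$. The barycenter of $\mu$ is $\bar\mu:=\int x\de\mu$. On the space $\Lip(\R^d)$ of Lipschitz vector fields, the norm of $h$ is $|h(0)|$ plus its Lipschitz constant. We write $L^p$ for $L^p(0,T)$, with scalar, vector or matrix values.

\section{Problem statement}\label{s-problem}

We work in the setting of \cite{CR}. The data in \eqref{e:dyn}--\eqref{e:J} are
\begin{align*}
b(t,x,\mu,u)&=Ax+Bu+\bar A\bar\mu,\\
f(t,x,\mu,u)&=\tfrac12\left[x'Qx+u'Ru+(x-S\bar\mu)'\bar Q(x-S\bar\mu)\right],\\
g(x,\mu)&=\tfrac12\left[x'Q_Tx+(x-S_T\bar\mu)'\bar Q_T(x-S_T\bar\mu)\right].
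\end{align*}
All matrices are $d\times d$, and $A,\bar A,B,Q,\bar Q,R,S$ depend continuously on $t\in[0,T]$.

\schema{(M)}{The matrices $Q(t),\bar Q(t),Q_T,\bar Q_T$ are symmetric and positive semi-definite, and $R(t)$ is symmetric and positive definite. In particular,
\[
M:=Q+(I-S)'\bar Q(I-S)\geq0,\qquad M_T:=Q_T+(I-S_T)'\bar Q_T(I-S_T)\geq0.
\]}

\schema{Problems $\ppe$ and $\Pp$}{Given $\mu_0\in\Pac$ and $\e\geq 0$, problem $\ppe$ is to minimize $J(\mu,u)$ over
\[
u\in\U:=L^1((0,T);\Lip(\R^d)),\qquad \mu\in C([0,T];\Pn),
\]
subject to \eqref{e:dyn} in the weak sense. The deterministic problem $\Pp$ is the case $\e=0$.}

We prove \cite[Theorem 1]{CR} in the following quantitative form.

\begin{theorem}\label{t:main}
Assume {\rm (M)} and $\mu_0\in\Pac$. For each $\e>0$, let $(\mh^\e,\uh^\e)$ be any solution of $\ppe$. Then there are a solution $(\mh,\uh)$ of $\Pp$ and constants $c_1,c_2$ such that, for all $\e>0$:
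\begin{itemize}
\item[$(i)$] $\uh^\e=\uh$ in $\U$;
\item[$(ii)$] $\sup_{t\in[0,T]}W_2(\mh^\e_t,\mh_t)\leq c_1\sqrt\e$;
\item[$(iii)$] $J(\mh^\e,\uh^\e)=J(\mh,\uh)+c_2\,\e$.
\end{itemize}
In particular, as $\e\to0$, the controls converge in $\U$, the trajectories converge in $C([0,T];\Pn)$, and the costs converge.
\end{theorem}

As in \cite{CR}, the statement takes solutions of $\ppe$ as given. Their existence also follows from averaging, see Proposition \ref{p:ex}.

\section{Mean-field equations}\label{s-equations}

In this section we compute the first two moments of a solution of \eqref{e:dyn}, and we solve the equation when the control is affine. The weak formulation of \eqref{e:dyn} is
\begin{equation}\label{e:weak}
\int\varphi\de\mu_t=\int\varphi\de\mu_0+\int_0^t\!\!\int(b\cdot\nabla\varphi+\e\Delta\varphi)\de\mu_s\de s
\end{equation}
for all $t\in[0,T]$ and $\varphi\in C_c^\infty(\R^d)$. The second moments of $\mu_t$ are bounded, and $|b|\leq \ell(t)(1+|x|)$ with $\ell\in L^1$. Hence a cut-off $\chi(x/n)$ and dominated convergence extend \eqref{e:weak} to every smooth $\varphi$ with bounded second derivatives.

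We call $(\mu,u)$ an {\em $\e$-pair} if it is admissible for $\ppe$ and has finite cost, that is, $\int_0^T\!\int|u|^2\de\mu_t\de t<\infty$. Such pairs exist by Lemma \ref{l:aff} below, so the others play no role in the minimization. We denote by $C_0$ the covariance matrix of $\mu_0$. It is positive definite, since $\mu_0$ is not concentrated on a hyperplane.

\subsection{Barycenter and covariance}

For $w\in L^2$, let $m_w$ be the solution of
\[
\dot m_w=(A+\bar A)m_w+Bw,\qquad m_w(0)=\bar\mu_0.
\]
For such $w$, and for a continuous matrix-valued function $C$, set
\begin{align*}
\bar J(w)&:=\frac12\int_0^T\left(m_w'Mm_w+|w|_R^2\right)\de t+\frac12\, m_w(T)'M_T\,m_w(T),\\
\Lambda(C)&:=\frac12\int_0^T\tr\left((Q+\bar Q)C\right)\de t+\frac12\tr\left((Q_T+\bar Q_T)C(T)\right).
\end{align*}
To an $\e$-pair $(\mu,u)$ we associate the mean control $w(t):=\int u(t,x)\de\mu_t$ and the fluctuations $y:=x-\bar\mu_t$ and $v:=u(t,x)-w(t)$. We then define the following functions of time:
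\[
\av{F(y,v)}:=\int F(y,v)\de\mu_t,\qquad C:=\av{yy'},\qquad D:=\av{vy'}.
\]
By the Cauchy--Schwarz inequality, $w$ and $D$ belong to $L^2$.

\begin{lemma}\label{l:mom}
Every $\e$-pair satisfies $\bar\mu_t=m_w(t)$ and
\begin{gather}
\dot C=AC+CA'+BD+D'B'+2\e I,\qquad C(0)=C_0,\label{e:cov}\\
J(\mu,u)=\bar J(w)+\Lambda(C)+\frac12\int_0^T\av{|v|_R^2}\de t.\label{e:cost}
\end{gather}
\end{lemma}

\begin{proof}
Taking $\varphi=x_j$ in \eqref{e:weak} gives $\bar\mu_t=m_w(t)$, so that $b=\dot m_w+Ay+Bv$. Taking $\varphi=x_jx_k$ shows that $C+m_wm_w'$ has derivative $\int(bx'+xb')\de\mu_t+2\e I$. This is \eqref{e:cov}, because $\av y=\av v=0$. For \eqref{e:cost}, substitute $x=m_w+y$ and $u=w+v$ in $f$ and $g$; the mixed terms vanish for the same reason.
\end{proof}

\subsection{Affine controls}

An {\em affine control} is an element of $\U$ of the form
\begin{equation}\label{e:aff}
u(t,x)=w(t)+K(t)(x-m_w(t)),\qquad w,K\in L^2.
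\end{equation}

\begin{lemma}\label{l:aff}
Let $u$ be given by \eqref{e:aff}. For each $\e\geq0$, equation \eqref{e:dyn} has exactly one solution $\mu^\e\in C([0,T];\Pn)$, and the following hold.
\begin{itemize}
\item[$(a)$] The cost $J_\e(u):=J(\mu^\e,u)$ is finite and affine in $\e$. More precisely,
\begin{equation}\label{e:affcost}
J_\e(u)=\bar J(w)+\Lambda(C)+\frac12\int_0^T\tr(K'RKC)\de t,
\end{equation}
where $C$ is the unique solution of the linear ODE \eqref{e:cov} with $D=KC$.
\item[$(b)$] We have $\sup_tW_2(\mu^\e_t,\mu^0_t)\leq c\sqrt\e$, with $c$ independent of $\e$.
\item[$(c)$] If $\e>0$ and $(\mu,\tilde u)$ is an $\e$-pair with $\tilde u=u$ $\mu_t$-a.e.\ for a.e.\ $t$, then $\tilde u=u$ in $\U$.
\end{itemize}
\end{lemma}

\begin{proof}
For any solution $\mu$, the difference $r=\bar\mu_t-m_w$ satisfies $\dot r=(A+\bar A+BK)r$ and $r(0)=0$. Hence $r=0$, and
\begin{equation}\label{e:drift}
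b=\dot m_w+(A+BK)(x-m_w).
\end{equation}
Let $\dot\Phi=(A+BK)\Phi$ with $\Phi(0)=I$. The coordinate $z=\Phi^{-1}(x-m_w)$ is constant along the flow of \eqref{e:drift}. Thus $\mu$ solves the equation with drift \eqref{e:drift} if and only if its image $\nu_t$ under $x\mapsto z$ solves the heat equation
\[
\partial_t\nu_t=\e\dive(a(t)\nabla\nu_t),\qquad a:=(\Phi'\Phi)^{-1}.
\]
(The change of variables is affine in $x$ and absolutely continuous in $t$, so it is justified in \eqref{e:weak} by the product rule.) After a Fourier transform, this equation reads $\partial_t\mathcal F\nu_t(\xi)=-\e\,(\xi'a\xi)\,\mathcal F\nu_t(\xi)$. Its unique solution is therefore the convolution of $\nu_0$ with the centered Gaussian of covariance $2\e\Gamma(t)$, where $\Gamma(t):=\int_0^ta\de s$. In other words, $\mu^\e_t$ must be the law of
\begin{equation}\label{e:law}
m_w(t)+\Phi(t)\left(X-\bar\mu_0+\sqrt{2\e}\,\Gamma(t)^{1/2}Z\right),
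\end{equation}
where $X$ has law $\mu_0$ and $Z$ is an independent standard Gaussian vector. Conversely, this curve of laws is $W_2$-continuous and has barycenter $m_w$, so it does solve \eqref{e:dyn}.

The cost is finite because $w,K\in L^2$, and \eqref{e:affcost} is Lemma \ref{l:mom} with $v=Ky$. Since $\e$ enters the linear ODE for $C$ only as a source term, $(a)$ follows. For $(b)$, use the same $X$ and $Z$ in \eqref{e:law} for both viscosities. In $(c)$, the curve $\mu$ solves \eqref{e:dyn} with control $u$, so $\mu=\mu^\e$. For $t>0$ this measure has full support, as $\Gamma(t)>0$. Hence the continuous maps $\tilde u(t,\cdot)$ and $u(t,\cdot)$ agree everywhere, for a.e.\ $t$.
\end{proof}

\section{The viscous LQ problem}\label{s-viscous}

\subsection{The averaging lemma}

The next lemma is the core of the article. We pool two populations and fit a single affine feedback to their controls by least squares.

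\begin{lemma}\label{l:av}
For $i=1,2$, let $(\mu^i,u^i)$ be an $\e_i$-pair, where $\e_i\geq0$ and $\delta:=(\e_1+\e_2)/2>0$. Then there is an affine control $u$ such that
\[
J(\mu^1,u^1)+J(\mu^2,u^2)\geq 2J_\delta(u).
\]
If equality holds and $\e_1,\e_2>0$, then $u^1=u^2$ in $\U$.
\end{lemma}

\begin{proof}
Let $w^i$ and $\av\cdot^i$ be associated with the two pairs, and set
\[
w:=\tfrac12(w^1+w^2),\qquad \av\cdot:=\tfrac12\left(\av\cdot^1+\av\cdot^2\right),\qquad C:=\av{yy'},\qquad D:=\av{vy'}.
\]
By linearity, $(C,D)$ satisfies \eqref{e:cov} with viscosity $\delta$.

We first check that $C$ is invertible. Let $h:=\av{|Ay+Bv|^2}\in L^1$. For a unit vector $\xi$,
\[
\xi'\dot C\xi=2\delta+2\av{(\xi'y)\,\xi'(Ay+Bv)}\geq2\delta-2\sqrt{h\,\xi'C\xi}\geq-\frac{h}{2\delta}\,\xi'C\xi.
\]
Integrating, we find
\begin{equation}\label{e:low}
C(t)\geq e^{-\|h\|_{L^1}/(2\delta)}\,C_0>0\qquad\text{for all }t\in[0,T].
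\end{equation}

Hence $K:=DC^{-1}$ belongs to $L^2$, and we define $u$ by \eqref{e:aff}. Since $D=KC$, the cost $J_\delta(u)$ is given by \eqref{e:affcost} with this same $C$. The relation $D=KC$ also reads $\av{(v-Ky)y'}=0$, which gives Pythagoras' identity
\[
\av{|v|_R^2}=\tr(K'RKC)+\av{|v-Ky|_R^2}.
\]
We now average \eqref{e:cost} over the two pairs and subtract \eqref{e:affcost}. The linear term $\Lambda$ cancels, and
\begin{equation}\label{e:gap}
\begin{aligned}
\frac{J(\mu^1,u^1)+J(\mu^2,u^2)}2-J_\delta(u)
&=\frac{\bar J(w^1)+\bar J(w^2)}2-\bar J(w)+\frac12\int_0^T\av{|v-Ky|_R^2}\de t\\
&\geq\frac18\int_0^T|w^1-w^2|_R^2\de t+\frac12\int_0^T\av{|v-Ky|_R^2}\de t.
\end{aligned}
\end{equation}
In the last step we used that $w\mapsto m_w$ is affine and $M,M_T\geq0$. This proves the inequality.

In case of equality, $w^1=w^2=w$, so both barycenters equal $m_w$. Moreover, $v=Ky$ almost everywhere for both pairs. This means that $u^i=u$ $\mu^i_t$-a.e.\ for a.e.\ $t$. If $\e_1,\e_2>0$, Lemma \ref{l:aff}$(c)$ gives $u^1=u=u^2$.
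\end{proof}

\subsection{Existence of an optimal control}

This subsection only shows that Theorem \ref{t:main} is not vacuous, and is not needed for its proof. We argue as in the projection theorem in Hilbert spaces, with \eqref{e:gap} in place of the parallelogram law.

\begin{proposition}\label{p:ex}
Assume {\rm (M)} and $\mu_0\in\Pac$. Then $\ppd$ has a solution for every $\delta>0$.
\end{proposition}

\begin{proof}
Let $V\in[0,\infty)$ be the infimum. By Lemma \ref{l:av} with two equal pairs, there is a minimizing sequence of affine controls $u_n$, with parameters $w_n,K_n$ and covariances $C_n$. The three terms in \eqref{e:cost} are non-negative, so $\av{|v|^2}$ is bounded in $L^1$ along the sequence. The trace of \eqref{e:cov} gives $\tr\dot C_n\leq c\tr C_n+\av{|v|^2}+2d\delta$, so $C_n$ is uniformly bounded by Gronwall's lemma. Then \eqref{e:low}, again with two equal pairs, gives $C_n\geq\kappa I$ with $\kappa>0$ independent of $n$ and $t$.

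Now apply \eqref{e:gap} to the $\delta$-pairs generated by $u_n$ and $u_k$. The left-hand side is at most $\frac12(J_\delta(u_n)+J_\delta(u_k))-V$, which tends to zero as $n,k\to\infty$. On the right-hand side,
\[
\av{|v-Ky|^2}\geq\frac\kappa2\left(|K_n-K|^2+|K_k-K|^2\right)\geq\frac\kappa4|K_n-K_k|^2.
\]
As $R$ is uniformly positive definite, $(w_n,K_n)$ is a Cauchy sequence in $L^2$. Its limit defines an affine control $u_*$. By Gronwall's lemma, $m_{w_n}$ and $C_n$ converge uniformly to the barycenter and covariance generated by $u_*$. Hence \eqref{e:affcost} gives $J_\delta(u_*)=V$.
\end{proof}

\section{Proof of the main result}\label{s-proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix $\delta>0$. Lemma \ref{l:av}, applied to two copies of $(\mh^\delta,\uh^\delta)$, provides an affine control $\uh$ that is optimal for $\ppd$.

Let $0\leq\e<2\delta$, and let $(\mu,u)$ be any $\e$-pair. We apply Lemma \ref{l:av} to $(\mu,u)$ and to the $(2\delta-\e)$-pair generated by $\uh$. This yields an affine control $\tilde u$ such that
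\begin{equation}\label{e:chain}
J(\mu,u)+J_{2\delta-\e}(\uh)\ \geq\ 2J_\delta(\tilde u)\ \geq\ 2J_\delta(\uh)\ =\ J_\e(\uh)+J_{2\delta-\e}(\uh).
\end{equation}
The second inequality is the optimality of $\uh$, and the equality is Lemma \ref{l:aff}$(a)$. Thus $J(\mu,u)\geq J_\e(\uh)$, and $\uh$ is optimal for $\ppe$. The case $\e=0$ shows that $\uh$, together with its deterministic trajectory $\mh$, solves $\Pp$.

If $0<\e<2\delta$ and $(\mu,u)=(\mh^\e,\uh^\e)$, then equality holds throughout \eqref{e:chain}. By Lemma \ref{l:av}, $\uh^\e=\uh$. Since $\delta$ is arbitrary and the intervals $(0,2\delta)$ are nested, $\uh$ does not depend on $\delta$, and $(i)$ holds for all $\e>0$. By the uniqueness in Lemma \ref{l:aff}, $\mh^\e$ is then the trajectory of the affine control $\uh$ at viscosity $\e$. Claims $(ii)$ and $(iii)$ are parts $(b)$ and $(a)$ of that lemma.
\end{proof}

\begin{remark}
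The signs of $Q,\bar Q,Q_T,\bar Q_T$ entered this proof only through $M,M_T\geq0$. Theorem \ref{t:main} therefore holds for all symmetric weights with $R>0$ and $M,M_T\geq0$, and for every $\mu_0\in\Pn$ with invertible covariance, provided that the problems $\ppe$ have solutions. For indefinite weights we make no claim about existence.
\end{remark}

\section{Conclusions and future perspectives}\label{s-conclusions}

The vanishing viscosity theorem of \cite{CR} follows from one averaging inequality. Neither the viscous nor the deterministic problem has to be solved. No passage to the limit is needed either, because $\e=0$ enters \eqref{e:chain} like any other viscosity.

The argument relies on the fact that dynamics and cost can be expressed through first and second moments. This fails for nonlinear problems such as those of \cite{CR2}. We leave open whether an approximate form of Lemma \ref{l:av} can provide convergence rates in that setting.

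\end{document}
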